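# A Universal Speed Limit for Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models reach Kullback–Leibler (KL) error $\delta$ in about $(D/\delta)\log L$ forward passes, where $L$ is the sequence length and $D$ bounds the dual total correlation of the data. We ask whether a different corruption process, a better decoder, or learning both from data can improve this rate. For every process that corrupts tokens independently, we prove that every sampler whose denoiser has excess training loss $\varepsilon\le\delta$ needs
$$\Omega\Big(\frac{\varepsilon}{\delta}\cdot\frac{D}{\delta}\log\frac{\min\{\delta,1\}L}{D}\Big)$$
passes in the worst case, under mild conditions on the parameters and the training grid. The bound persists when the process and the sampler are chosen after seeing the target, from a list of doubly exponential length. For $\varepsilon\asymp\delta$, masking with a random order attains it up to a constant factor over a wide range of parameters. Conversely, every continuous process that treats all positions alike attains it up to logarithmic factors on a fixed vocabulary. Thus, when samples must be as accurate as the denoiser, the intrinsic dependence of the data sets the worst-case cost of generation, whichever such process is used.

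## 1 Introduction

A diffusion language model (DLM) starts from a forward process that corrupts a token sequence $X\sim p_{\mathsf{data}}$ until no information about it remains:
$$X=Y(1)\ \longrightarrow\ \cdots\ \longrightarrow\ Y(t)\ \longrightarrow\ \cdots\ \longrightarrow\ Y(0).$$
It generates text by undoing this corruption with a trained denoiser (Austin et al., 2021). One forward pass predicts all $L$ positions, so far fewer than $L$ passes may suffice.

The designer has considerable freedom. Tokens can be masked, replaced at random, perturbed by Gaussian noise in an embedding space, or subjected to a mixture of these. The sampler can follow a fixed schedule, commit to confident tokens first, or revise earlier choices. Both components can be learned from data.

### 1.1 Trade-off between forward passes and accuracy

**Prior theory on DLM sampling.** Building on Li and Cai (2025) and Chen, Cong and Li (2025), Zhao and Cai (2026) gave a distribution-agnostic unmasking schedule whose error after $K$ passes obeys
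$$\mathsf{KL}(p_{\mathsf{data}}\,\|\,p_{\mathsf{out}})\ \lesssim\ \frac{\mathsf{DTC}(p_{\mathsf{data}})\log L}{K}+\varepsilon_{\mathsf{pred}}.\tag{1}$$
Here $\mathsf{DTC}$ is the dual total correlation and $\varepsilon_{\mathsf{pred}}$ is the excess loss of the denoiser. They proved a similar bound for the total correlation $\mathsf{TC}$; see also Dmitriev et al. (2026a). Rates of the form $\widetilde O(\mathsf{DTC}/K)$ are now known for uniform and Gaussian diffusion as well (Dmitriev et al., 2026b; Chen and Wang, 2026).

There is also evidence that the process matters. On a family of random codebooks, Chen and Wang (2026) showed that uniform and Gaussian diffusion need $\widetilde\Theta(\sqrt L)$ passes of a very accurate denoiser, while masking needs $\widetilde\Omega(L)$.

**Gap.** To our knowledge, each existing lower bound treats one fixed process, and so leaves open that another process is much faster. Moreover, the instances of Xun and Price (2026) and Chen and Wang (2026) are hard because a single number, the size of the codebook, is hidden from the sampler. Such arguments say little about a sampler tuned on data. This leads to the following question.

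> *Can any corruption process and sampler, possibly learned from the data, improve on (1)?*

### 1.2 Our contributions

For tokenwise corruption, the answer is no.

- **A lower bound for all designs (Theorem 1).** Reaching error $\delta$ with $\varepsilon_{\mathsf{pred}}\asymp\delta$ takes $\Omega((D/\delta)\log(\min\{\delta,1\}L/D))$ passes on targets with $\mathsf{DTC}\le D$. Thus even the logarithm in (1) is necessary. One target defeats doubly exponentially many designs at once, so learning the process or the sampler does not help.
- **Latent diffusion (Theorem 2).** The same bound without the logarithm holds for Gaussian diffusion on top of any fixed sequence encoder, in any latent dimension.
- **A matching upper bound (Theorem 3).** On a fixed vocabulary, every continuous process that treats all positions alike admits a distribution-agnostic sampler with $\widetilde O(D/\delta)$ passes.

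The hard target is a random codebook whose weights follow Zipf's law. None of its parameters is hidden from the sampler. At each noise level only a small share of its mass is about to become recognizable, and the denoiser can ignore the remaining codewords at little cost in training loss.

### 1.3 Related work

**Lower bounds for Gaussian diffusion.** Xun and Price (2026) proved an $\widetilde\Omega(\sqrt d)$ query bound in $\mathbb R^d$. We borrow their idea of pairing a random codebook with an oracle that suppresses weak signals, which is related to soft covering (Han and Verdú, 1993).

Closest to our work are two preprints of December 2026, arXiv:2612.27482 and arXiv:2612.31494. For Gaussian noise in $\mathbb R^d$, they establish a trade-off between queries and amplification of the score error. It runs from about $\sqrt d$ queries with very accurate scores to about $d$ queries without amplification. The factor $\varepsilon/\delta$ in our bound is the counterpart of their trade-off, and the first preprint also uses the error budget to conceal a small planted mass. What is new here is that the bound covers all tokenwise processes, is sharp in terms of $\mathsf{DTC}$, and survives data-dependent design. For the last point we adapt the multi-instance technique from cryptographic time–space trade-offs (e.g., Chung et al., 2020).

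**Unmasking schemes.** Cai and Li (2026) analyze confidence-based decoding, and Wainwright (2026) tunes schedules to the data. Zhao and Cai (2026) ask how state-dependent rules perform. Theorem 1 shows that such rules cannot improve the worst-case rate.

**Parallel rounds.** Anari et al. (2024, 2025) and Kou and Wang (2026) count rounds of many simultaneous queries. We count all passes.

### 1.4 Notation

The vocabulary $\mathbb X$ has $q\ge2$ symbols, two of which are labeled $\pm1$. Logarithms are natural, $[x]_+=\max\{x,0\}$, and $\bar\delta=\min\{\delta,1\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A subscript $q$ allows dependence on $q$.

## 2 Preliminaries

**Forward process.** A *tokenwise process* assigns to each position $i$ a Markov process $Y_i(t)$ on standard Borel spaces, run as $t$ decreases from $1$ to $0$. We require that $Y_i(1)=X_i$, that the law of $Y_i(0)$ does not depend on $X_i$, and that positions evolve independently given $X$. This covers masked, uniform, hybrid and Gaussian-embedding diffusion, as well as block diffusion and autoregression.

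The process is *homogeneous* if it is the same at every position. It is *continuous* if the posterior of a uniformly drawn token given $Y_i(t)$ is continuous in probability as a function of $t$.

**Denoiser training.** A *denoiser* maps each pair $(t,y)$ to a distribution $\widehat p(\cdot\mid t,y)$ on $\mathbb X^L$. Practical denoisers report only the marginals $\widehat p_i$. Reporting a joint law can only help the sampler.

Fix a grid $0=t_0<t_1<\cdots<t_T=1$. Let $Q_{k,i}(\cdot\mid y)$ be the law of $Y_i(t_{k+1})$ given $Y(t_k)=y$. Its model counterpart $\widehat Q_{k,i}(\cdot\mid y)$ draws $x\sim\widehat p_i(\cdot\mid t_k,y)$, and then draws $Y_i(t_{k+1})$ conditionally on $X_i=x$ and $Y_i(t_k)=y_i$. The *prediction error* is
$$\varepsilon_{\mathsf{pred}}=\sum_{k}\sum_{i=1}^L\mathbb E\,\mathsf{KL}\big(Q_{k,i}(\cdot\mid Y(t_k))\,\big\|\,\widehat Q_{k,i}(\cdot\mid Y(t_k))\big).$$
This is the excess of the usual variational training loss over its minimum. For masking, it is the excess weighted cross-entropy.

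Write $\mathbb E_0$ for expectation when the tokens are independent uniform signs, and put
$$\theta_i(t)=\mathbb E_0[X_i\mid Y_i(t)]\in[-1,1],\qquad \tau_i(t)=\mathbb E_0\,\theta_i(t)^2 .$$
We fix a version of $\theta_i$ that is defined at every state. Given $D>0$, call a grid *regular* if
$$\sum_{i=1}^L\big[\tau_i(t_{k+1})-2\tau_i(t_k)-D/L\big]_+\le1\quad\text{for all }k.\tag{2}$$
Roughly, no training step more than doubles the signal. For a continuous process, all sufficiently fine grids are regular. So is any grid that changes one position per step.

**Reverse process.** A *sampler* is any randomized algorithm that evaluates the denoiser at adaptively chosen pairs $(t,y)$ and outputs a sequence, whose law we call $p_{\mathsf{out}}$. Each evaluation is one *pass*. Queries need not lie on the grid, and computation is unlimited. A *design* consists of a tokenwise process, a grid and a sampler.

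**Information-theoretic measures.** We use
$$\mathsf{TC}(X)=\sum_iH(X_i)-H(X),\qquad \mathsf{DTC}(X)=H(X)-\sum_iH(X_i\mid X_{-i}).$$
Both add over independent blocks. If the tokens are independent given $U$, then $\mathsf{DTC}(X)\le H(X)-H(X\mid U)\le H(U)$ (Austin, 2020). Also, $\mathsf{TC}(p)\le\mathsf{KL}(p\,\|\,P)$ for every product law $P$.

## 3 Main results

### 3.1 Lower bounds

Throughout this subsection, $c>0$ is a small absolute constant, $C_0$ is a large one, and
$$0<\varepsilon\le\delta,\qquad \Lambda:=\log\frac{\bar\delta L}{D}\ge C_0,\qquad \frac D\delta\ge C_0\log\frac LD.\tag{3}$$

**Theorem 1.** *Assume (3). Fix a list of at most $\exp(2^{cD/\delta})$ designs, each making at most $K$ passes, where $K\ge1$.*

*(a) Suppose all the grids are regular and*
$$K\le c\,\frac{\varepsilon}{\delta}\cdot\frac D\delta\,\Lambda .$$
*Then there is a single target with $\mathsf{DTC}(p_{\mathsf{data}})\le D$ such that every design in the list has a denoiser with*
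$$\varepsilon_{\mathsf{pred}}\le\varepsilon\qquad\text{and}\qquad\mathsf{KL}(p_{\mathsf{data}}\,\|\,p_{\mathsf{out}})\ge\delta .$$

*(b) If $K\le c\,\varepsilon D/\delta^2$, the same conclusion holds for arbitrary grids, with a target that also satisfies $\mathsf{TC}(p_{\mathsf{data}})\le D$.*

*In both parts, if $\delta\le1/8$, the total variation distance is also at least $\delta$.*

**Remark.** The instances come from a finite set that does not depend on the grids. By the pigeonhole principle, the theorem also holds when $\varepsilon_{\mathsf{pred}}$ is defined as a limit along finer and finer regular grids, as in continuous-time training.

The method extends beyond tokenwise noise. Let $\phi$ map $\mathbb X^L$ into a Euclidean space, and let $Y(t)=t\phi(X)+B_t$ for $t\ge0$, where $B$ is a standard Brownian motion. The prediction error is now the score-matching loss
$$\varepsilon_{\mathsf{pred}}=\frac12\int_0^\infty\mathbb E\,\big\|\mathbb E[\phi(X)\mid Y(t)]-\mathbb E_{\widehat p(\cdot\mid t,Y(t))}\phi\big\|^2\,\mathrm dt .$$

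**Theorem 2.** *Assume (3) and $\delta\le1/8$. Fix any encoder $\phi$ and at most $\exp(2^{cD/\delta})$ samplers, each making at most $K$ passes, where $1\le K\le c\,\varepsilon D/\delta^2$. There are a target with $\max\{\mathsf{TC},\mathsf{DTC}\}\le D$ and a denoiser with $\varepsilon_{\mathsf{pred}}\le\varepsilon$ on which each of these samplers has KL error at least $\delta$.*

### 3.2 Matching guarantee

The *standard sampler* on a grid draws $Y(0)$ from the noise law. At step $k$ it makes one pass and updates all positions independently using $\widehat Q_{k,i}$.

**Theorem 3.** *Let $0<\delta\le D\le L$. In each case below there is a regular grid with $K$ steps, independent of the target, on which the standard sampler satisfies*
$$\mathsf{KL}(p_{\mathsf{data}}\,\|\,p_{\mathsf{out}})\le\delta/2+\varepsilon_{\mathsf{pred}}$$
*for every denoiser and every target with $\mathsf{DTC}\le D$.*

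*(a) For masking, $K\lesssim (D/\delta)\log(2+L\log(q)/D)$.*

*(b) For every continuous homogeneous process, $K\lesssim_q(D/\delta)\log^{q+1}(2L/\bar\delta)$.*

Part (a) restates the known rate (1) in our model. Part (b) is the new assertion. The theorems have the following consequences.

- *Universality.* Fix $q$, assume (3), and let $\varepsilon=\delta/4$. Every continuous homogeneous process has optimal worst-case cost $\widetilde\Theta(D/\delta)$.
- *Optimality of masking.* If in addition $\delta\ge\sqrt{D/L}$, then $\Lambda\asymp\log(L/D)$. Masking with a random order is then optimal up to a constant factor among all designs with regular grids. This includes the regime of small constant error per token, where $D$ and $\delta$ are both proportional to $L$.
- *The price of acceleration.* Suppose a design with a regular grid guarantees $\mathsf{KL}\le A\,\varepsilon_{\mathsf{pred}}+B\cdot\mathsf{DTC}$, with $A\ge1$. Take $\delta=1$, $\varepsilon=1/(3A)$ and $D=1/(3B)$. Whenever (3) holds, we obtain $K\gtrsim\log(BL)/(AB)$. Saving a factor in passes therefore costs the same factor in sensitivity to training error.
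- *Learned designs.* Any procedure that inspects the target and outputs a design described by $2^{cD/\delta}$ bits chooses from a list covered by Theorem 1. This includes learned noise processes, learned token embeddings, tuned schedules and trained unmasking policies of that size.

## 4 Analysis

### 4.1 Analysis for the lower bound (Proof of Theorem 1)

**Step 1: A Zipf codebook at many signal strengths.** Set
$$r=\lceil8\delta\rceil,\qquad\eta=4\delta/r,\qquad N=\lfloor D/(300\delta)\rfloor .$$
Then $\bar\delta/4\le\eta\le1/2$ and $r\asymp\delta/\bar\delta$.

For part (a), let $n=\lfloor L/r\rfloor\asymp e^\Lambda N$, and let $S\asymp\Lambda$ be the largest integer with $4^{-S}n\ge32N$. For part (b), let $n=128N$ and $S=1$. Finally, put
$$\kappa=\frac{\eta}{SN},\qquad\omega=c_1\frac\varepsilon\delta,$$
where the absolute constant $c_1\le1/4$ is fixed in Lemma 3. For large $C_0$ and small $c$, the hypotheses make $N$ as large as we like and give
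$$rn\le L,\qquad\max\{n,N,S,1/\eta\}\le2^{N/100},\qquad K\le\omega SN/128.\tag{4}$$
Since $K\ge1$, we also have $\omega\ge1/(SN)\ge\max\{\kappa,2^{-N/50}\}$.

The target consists of $r$ independent blocks of length $n$, each with its own independent codebook. Any remaining tokens equal $+1$, and the denoiser predicts them exactly. We describe one block.

A *codeword* is a triple $u=(s,j,z)$ with scale $1\le s\le S$, level $N<j\le2N$, and $z\in\{\pm1\}^n$. Define
$$\beta_s=2^{-s},\qquad\lambda_u=2^{j-n},\qquad a_u=\kappa2^{-j},\qquad\ell_u(\theta)=\prod_{i=1}^n(1+\beta_sz_i\theta_i).$$
Let $P_0$ be uniform on $\{\pm1\}^n$, and let $P_u(x)=\ell_u(x)P_0(x)$, which is a product law. The *codebook* consists of independent counts $m_u\sim\mathsf{Poisson}(\lambda_u)$. The law of the block is
$$p=\frac1Z\Big((1-\eta)P_0+\sum_um_ua_uP_u\Big),\qquad Z=1-\eta+\mu,\qquad\mu=\sum_um_ua_u .$$
Each of the $SN$ pairs $(s,j)$ thus holds about $2^j$ codewords, of total weight about $\kappa$. Write
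$$w_u(\theta)=a_u\ell_u(\theta),\qquad f(\theta)=1-\eta+\sum_um_uw_u(\theta)\ \ge\ \tfrac12 .$$
For each $u$ with $m_u\ge1$, let $A_u=\{x\in\{\pm1\}^n:w_u(x)>f(x)/2\}$. These sets are disjoint.

**Lemma 1.** *Always $p(A_u)\le4a_u$. With probability at least $3/4$ the codebooks are* typical, *meaning that*
$$\sum_{\text{blocks}}\mu\le4.1\delta,\qquad\sum_{\text{blocks}}p\Big(\bigcup_uA_u\Big)\ge3.9\delta .$$
*Typical codebooks give $\mathsf{DTC}\le D$, and in part (b) also $\mathsf{TC}\le D$.*

**Step 2: One denoiser for all processes.** Under any tokenwise process, the noisy version of $P_u$ has density $\ell_u(\theta(t))$ relative to the noisy version of $P_0$. The posterior under $P_u$ is the product law with marginals proportional to $(1+x\theta_i)(1+\beta_sz_ix)$, $x=\pm1$. A query therefore matters only through the vector $\theta\in[-1,1]^n$. The true posterior mixes the posteriors under $P_0$ and under the $P_u$, with weights proportional to $1-\eta$ and $m_uw_u(\theta)$.

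Call $u$ *visible* at $\theta$ if $w_u(\theta)\ge\omega$, and *hidden* otherwise. This classification does not depend on the codebook. Our denoiser returns the same mixture, with $m_u$ replaced by
$$\widehat m_u=\begin{cases}m_u,&u\text{ visible at }\theta,\\ \lambda_u,&u\text{ hidden at }\theta.\end{cases}$$
It treats the blocks independently. The next lemma shows that few codewords are visible and that the hidden ones fluctuate little.

**Lemma 2.** *For every $\theta\in[-1,1]^n$,*
$$\sum_{u\text{ visible}}\lambda_u\le\frac{8\kappa}{\omega},\qquad\sum_{u\text{ hidden}}\lambda_uw_u^2\le8\kappa\omega.\tag{5}$$
*Moreover, with $\zeta_s(\theta)=\min\{1,4^Ne^{-\beta_s^2\|\theta\|^2/8}\}$,*
$$\sum_{u\text{ hidden, of scale }s}\lambda_uw_u^2\le2\kappa\omega\,\zeta_s,\qquad\sum_{u\text{ of scale }s}\lambda_u\min\{1,w_u\}\le\zeta_s.\tag{6}$$

**Step 3: Bounding the prediction error.** Each scale contributes about $\kappa\omega$ per unit of information revealed. By (6), it stops contributing after $O(N)$ units. The expected error is therefore of order $rSN\kappa\omega=4\omega\delta$. Since every codeword has exponentially small weight, large deviations are extremely unlikely.

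**Lemma 3.** *If $c_1$ is a small enough absolute constant, then for each design in the list, $\mathbb P\{\varepsilon_{\mathsf{pred}}>\varepsilon\}\le\exp(-2^{N/4})$.*

**Step 4: Bounding what a sampler can find.** An accurate sampler must find a new codeword in a given block with probability about $\eta=\kappa SN$. By (5), one pass finds one with probability $O(\kappa/\omega)$. This forces about $\omega SN$ passes.

Say that a design *succeeds* if its KL error is below $\delta$, or if $\delta\le1/8$ and its total variation error is below $\delta$.

**Lemma 4.** *For each design in the list, the probability that the codebooks are typical and the design succeeds is at most $\exp(-2^{N/4})$.*

For small $c$, the list has at most $\exp(2^{N/5})$ members. By Lemmas 1, 3 and 4 and a union bound, there are typical codebooks for which every design has $\varepsilon_{\mathsf{pred}}\le\varepsilon$ and none succeeds. This proves Theorem 1. ∎

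The four lemmas and Theorem 2 are proved in Appendix A.

### 4.2 Analysis for the upper bound (Proof of Theorem 3)

**Step 1: Reduction to one-token information.** At step $k$, write $Y=Y(t_k)$ and $Y'=Y(t_{k+1})$, and define
$$J_k=\sum_iI(Y_i;Y'_{-i}\mid Y_{-i}),\qquad J_k'=\sum_iI(Y'_i;Y'_{-i}\mid Y_{-i}).$$
The following is a form of the telescoping argument of Dmitriev et al. (2026b), Chen and Wang (2026), and concurrent work of Wainwright discussed by the latter.

**Lemma 5.** *The standard sampler has KL error at most $\varepsilon_{\mathsf{pred}}+\sum_k(J'_k-J_k)$. Moreover, $\sum_kJ_k\le\mathsf{DTC}(X)$.*

Put $\gamma=\delta/(4D)$. We look for a grid on which $J_k'-J_k$ is not much larger than $\gamma J_k$.

**Step 2: Masking.** Let $t$ be the probability that a token is unmasked. Then $J_k=t_k\Gamma_k$ and $J'_k=t_{k+1}\Gamma_k$, where $\Gamma_k=\sum_iI(X_i;Y'_{-i}\mid Y_{-i})$. The chain rule gives $\sum_k\Gamma_k\le L\log q$.

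Take $\rho=D/(L\log q)$ and $t_k=\min\{1,\rho((1+\gamma)^k-1)\}$. Since $t_{k+1}-t_k\le\gamma(t_k+\rho)$, we get $\sum_k(J'_k-J_k)\le2\gamma D=\delta/2$. The grid has the claimed size. It is regular because $\tau_i(t)=t$, $\gamma\le1$ and $\gamma\rho\le D/L$.

**Step 3: General processes.** We choose the grid using a clock that measures the Fisher information of one token under many priors at once.

**Lemma 6.** *Consider a continuous homogeneous process, and let $\xi\le1/2$ be a power of two. There is a grid with $O_q(\gamma^{-1}\log^{q+1}(1/\xi))$ steps such that, on every refinement of it and for every target,*
$$J'_k-J_k\le\gamma J_k+O_q(L\sqrt\xi).$$

Take $\xi\asymp c_q(\bar\delta/L)^8$, with $c_q>0$ small. The function $\tau_i$ is continuous, since it is the mean of a bounded continuous function of the posterior. We can therefore make the grid regular by adding $O(\log(2L/\bar\delta))$ times at which $\tau_i$ equals $D/L,\,2D/L,\,4D/L,\dots$.

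The resulting $K$ has the claimed size, and in particular $K\lesssim_q(L/\delta)\xi^{-1/4}$. Hence
$$\sum_k(J'_k-J_k)\le\gamma D+O_q(L^2\xi^{1/4}/\delta)\le\delta/2 .$$
This proves Theorem 3. ∎

Lemmas 5 and 6 are proved in Appendix B.

## 5 Discussion

The rate first established for masking is optimal for all tokenwise DLMs, provided the output must be as accurate as the denoiser. A faster worst-case guarantee must give up one of the premises of Theorem 1. It can demand a much more accurate denoiser, use a suitable non-tokenwise process, or train on something other than one-token transitions, as distillation does. The theorem concerns worst-case targets and denoisers, so it does not rule out gains from further structure in natural language.

Three questions remain. First, we obtain the logarithmic factor for $\mathsf{DTC}$ but not for $\mathsf{TC}$. Second, the bound in Theorem 3(b) is exponential in $q$, and it would be useful to know which processes avoid this. Third, Theorem 2 fixes the encoder in advance, and does not cover sequence encoders learned from the target.

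## A Proof of main lemmas

Unless stated otherwise, $\mathbb E$ averages over the codebooks and $\mathbb E_z$ averages over uniform $z\in\{\pm1\}^n$. We use the inequality
$$\tfrac12\big(\sqrt{1+a}+\sqrt{1-a}\big)\le e^{-a^2/8},\qquad|a|\le1.\tag{7}$$

### A.1 Proof of Lemma 1

On $A_u$ we have $f\le2w_u$, so $p(A_u)\le2a_u/Z\le4a_u$.

Let $F=\sum_um_ua_uP_u(A_u^{\mathsf c})$. Since $\mu/Z-\eta=(1-\eta)(\mu-\eta)/Z$ and $Z\ge1-\eta\ge1/2$,
$$p\Big(\bigcup_uA_u\Big)\ge\frac{\mu-F}{Z}\ge\eta-|\mu-\eta|-2F .$$
We have $\mathbb E\mu=\eta$ and $\mathrm{Var}(\mu)=\sum_u\lambda_ua_u^2\le\eta2^{-N}$. By (4), $\mathbb E|\mu-\eta|\le\eta2^{-0.4N}$.

The Poisson identity $\mathbb E[m_u\varphi(m)]=\lambda_u\mathbb E\varphi(m+e_u)$ gives
$$\mathbb EF=\sum_u\lambda_ua_u\,\mathbb P\{w_u(X)\le f(X)\},$$
where $X\sim P_u$ is independent of the codebook. For every $x$ we have $\mathbb Ef(x)=1$. Using (7), $n\beta_s^2\ge32N$ and $a_u^{-1/2}\le4^N$, we obtain
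$$\mathbb P\{w_u(X)\le f(X)\}\le\mathbb E\sqrt{f(X)/w_u(X)}\le a_u^{-1/2}\,\mathbb E_0\sqrt{\ell_u(X)}\le4^Ne^{-4N}\le2^{-N}.$$
Thus $\mathbb EF\le\eta2^{-N}$. Because $r\eta=4\delta$, Markov's inequality shows that $\sum_{\text{blocks}}(|\mu-\eta|+2F)\le\delta/10$ with probability at least $3/4$. This event implies typicality.

Let $U$ be the mixture index of a block, counting repeated codewords separately. The component $P_0$ contributes at most $\mu/Z$ to $H(U)$. Also $\log(1/a_u)\le2N$. Hence
$$\mathsf{DTC}(p)\le H(U)\le\frac\mu Z\,(1+\log Z+2N)\le5N\mu .$$
In part (b), convexity gives $\mathsf{TC}(p)\le\mathsf{KL}(p\,\|\,P_0)\le(\mu/Z)\,n\beta_1^2\le64N\mu$. For typical codebooks, both bounds sum over the blocks to at most $300N\delta\le D$. ∎

### A.2 Proof of Lemma 2

Fix a scale $s$, and let $b_s=\beta_s^2\|\theta\|^2$. For each $z$ put $x=\kappa\ell_u(\theta)/\omega$, which does not depend on $j$. The codeword $(s,j,z)$ is visible exactly when $2^j\le x$.

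Let $\chi(x)=\min\{x,\,2^{-N}x^2,\,2^N\sqrt x\}$. Summing geometric series over $N<j\le2N$ gives
$$\sum_{j:\,2^j\le x}2^j\le2\chi(x),\qquad\sum_{j:\,2^j>x}2^jw_u^2=\omega^2x^2\sum_{j:\,2^j>x}2^{-j}\le2\omega^2\chi(x).\tag{8}$$
Indeed, the first sum is at most $2\min\{x,4^N\}$ and vanishes unless $x\ge2^N$. The second is at most $2\omega^2\min\{x,2^{-N}x^2\}$ and vanishes unless $x\le4^N$.

We have $\mathbb E_z\ell_u=1$ and $\mathbb E_z\ell_u^2\le e^{b_s}$, and (7) gives $\mathbb E_z\sqrt{\ell_u}\le e^{-b_s/8}$. Since $1\le\omega/\kappa\le4^N$,
$$\mathbb E_z\chi(x)\le\frac\kappa\omega\min\big\{1,\ 2^{-N}e^{b_s},\ 4^Ne^{-b_s/8}\big\}.$$
With (8), this proves the first bound in (6).

Successive values of $b_s$ differ by a factor of four, so at most three of them lie in $(N/4,16N)$. For every other scale, the minimum above is at most $(2/3)^N$. The minima therefore sum to at most $3+S(2/3)^N\le4$, which proves (5).

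Finally, $\min\{1,w\}\le\min\{w,\sqrt w\}$. So each level contributes at most $\min\{\kappa,\sqrt\kappa\,2^Ne^{-b_s/8}\}\le\kappa\zeta_s$ to the last sum in (6). There are $N$ levels and $N\kappa\le1$. ∎

### A.3 Proof of Lemma 3

**Step 1: One token and one step.** Fix a block, a position $i$ in it, and a step $k$. Write $\theta=\theta(t_k)$ and $v_{k,i}=(\theta_i(t_{k+1})-\theta_i)^2$. Under $\mathbb E_0$, the processes $\theta_i(t)$ are independent mean-zero martingales. In particular, $\mathbb E_0v_{k,i}=\tau_i(t_{k+1})-\tau_i(t_k)$ and $\sum_k\mathbb E_0v_{k,i}=1$.

Given $Y(t_k)$, the law of $Y_i(t_{k+1})$ under $P_u$ has density
$$\frac{1+\beta_sz_i\theta_i(t_{k+1})}{1+\beta_sz_i\theta_i}=1+g_u\,(\theta_i(t_{k+1})-\theta_i),\qquad g_u:=\frac{\beta_sz_i}{1+\beta_sz_i\theta_i},$$
relative to its law under $P_0$. This density is at least $1/3$, and $|g_u|\le2\beta_s\le1$.

The densities of $Q_{k,i}$ and $\widehat Q_{k,i}$ have the same form, with $g_u$ replaced by
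$$\bar g=\frac1f\sum_um_uw_ug_u\qquad\text{and}\qquad\widehat g=\frac1{\widehat f}\sum_u\widehat m_uw_ug_u,$$
where $\widehat f=1-\eta+\sum_u\widehat m_uw_u\ge1/2$. The noisy block has density $f/Z\le2f$. Bounding KL divergence by $\chi^2$ divergence gives
$$\varepsilon_{\mathsf{pred}}\le6\sum_{\text{blocks}}\sum_{k,i}\mathbb E_0\big[f\,(\bar g-\widehat g)^2\,v_{k,i}\big].$$

For a family $\varphi=(\varphi_u)$, define $\Delta(\varphi)=\sum_{u\text{ hidden}}(m_u-\lambda_u)w_u\varphi_u$. Subtracting the two mixtures yields
$$f\,(\bar g-\widehat g)=\Delta(g-\widehat g).\tag{9}$$
Let $h(x)=\min\{x^2,|x|\}$, which is $2$-Lipschitz. Since $f\ge1/2$ and $|\bar g-\widehat g|\le2$, we have $f(\bar g-\widehat g)^2\le2h(\Delta(g-\widehat g))$. To prepare for concentration, put
$$G=h\big(\Delta(g)-\widehat g\min\{\Delta(1),N\}\big)+2[\Delta(1)-N]_+ .$$
Then
$$h(\Delta(g-\widehat g))\le G\le\Delta(g-\widehat g)^2+4[\Delta(1)-N]_+,$$
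and consequently
$$\varepsilon_{\mathsf{pred}}\le\mathcal G:=12\sum_{\text{blocks}}\sum_{k,i}\mathbb E_0[G\,v_{k,i}].$$

**Step 2: The mean of $\mathcal G$.** Fix $\theta$. The quantity $\widehat g$ depends only on the visible counts, which are independent of the hidden counts. Therefore
$$\mathbb E\,\Delta(g-\widehat g)^2=\sum_{u\text{ hidden}}\lambda_uw_u^2\,\mathbb E(g_u-\widehat g)^2\le2\sum_{u\text{ hidden}}\lambda_uw_u^2\big(g_u^2+\mathbb E\widehat g^{\,2}\big).\tag{10}$$
Whenever $\widehat m_u>0$, we have $w_u/\widehat f\le2\min\{1,w_u\}$. Jensen's inequality then gives
$$\mathbb E\widehat g^{\,2}\le2\sum_u\lambda_u\min\{1,w_u\}\,g_u^2.\tag{11}$$
Also $\mathbb Ee^{\Delta(1)}\le\exp(\sum_{u\text{ hidden}}\lambda_uw_u^2)\le e$, so $\mathbb E[\Delta(1)-N]_+\le e^{1-N}$. Combining these bounds with Lemma 2,
$$\mathbb EG\lesssim\kappa\omega\sum_s\beta_s^2\zeta_s(\theta)+e^{-N}.$$

We claim that, for each block and each scale,
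$$\sum_{k,i}\beta_s^2\,\mathbb E_0\big[\zeta_s(\theta(t_k))\,v_{k,i}\big]\lesssim N.\tag{12}$$
In part (b), the left side is at most $n=128N$.

In part (a), let $x_k=\beta_s^2\sum_i\tau_i(t_k)$, with the sum over the block. Deleting coordinate $i$ from $\theta$ increases $\zeta_s$ and makes it independent of $v_{k,i}$. Moreover, $\mathbb E_0e^{-\beta_s^2\theta_l^2/8}\le e^{-\beta_s^2\tau_l/16}$ for every position $l$. So the left side of (12) is at most
$$\sum_k(x_{k+1}-x_k)\min\big\{1,4^Ne^{-(x_k-1)/16}\big\}.$$
By (2), $x_{k+1}\le2x_k+nD/L+1$, and $nD/L\le D/r\lesssim N$. Hence there is an absolute constant $C$ such that $x_k-1\ge(x-CN)/2$ for all $x\in[x_k,x_{k+1}]$. The sum is thus at most
$$\int_0^\infty\min\big\{1,4^Ne^{-(x-CN)/32}\big\}\,\mathrm dx\lesssim N,$$
which proves (12).

It follows from (12) and (4) that $\mathbb E\mathcal G\lesssim r\kappa\omega SN+rne^{-N}\lesssim\omega\delta=c_1\varepsilon$. Fix $c_1$ so that $\mathbb E\mathcal G\le\varepsilon/2$.

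**Step 3: Concentration.** Increase one count $m_u$ by one. If $u$ is hidden at $\theta$, then $\widehat g$ is unchanged and $G$ moves by at most $6w_u$. If $u$ is visible, then $\Delta(g)$ and $\Delta(1)$ are unchanged and $\widehat g$ moves by at most $4w_u$. In that case $G$ moves by at most $8Nw_u$, because $\Delta(1)\ge-\eta$.

Independence across positions gives $\mathbb E_0[w_uv_{k,i}]\le\frac32a_u\mathbb E_0v_{k,i}$. So $\mathcal G$ moves by at most $d_u=144Nna_u$. By (4),
$$d_u\le2^{-0.9N},\qquad\sum_{\text{blocks}}\sum_u\lambda_ud_u^2\le\delta\,2^{-0.9N}.$$

Let $m,m'$ be independent $\mathsf{Poisson}(\lambda)$ variables, let $\varphi$ be $d$-Lipschitz, and let $0\le\sigma\le1/d$. Symmetrization gives
$$\mathbb Ee^{\sigma(\varphi(m)-\mathbb E\varphi(m))}\le\mathbb E\cosh\big(\sigma d(m-m')\big)=e^{2\lambda(\cosh(\sigma d)-1)}\le e^{2\lambda\sigma^2d^2}.$$
Apply this to each increment of the martingale that reveals the counts one at a time, with $\sigma=2^{N/2}$. Since $\varepsilon\ge\delta2^{-N/50}$ and $\delta\ge\eta/4$,
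$$\mathbb P\{\mathcal G>\varepsilon\}\le\exp\big(-2^{N/2}\varepsilon/2+2\delta\,2^{0.1N}\big)\le\exp(-2^{N/4}).\qquad∎$$

### A.4 Proof of Lemma 4

Run the sampler $M=2^N$ times, with the same codebooks and independent internal randomness. Treat each output $x$ as one further query, with $\theta_i=x_i$ if $x_i=\pm1$ and $\theta_i=0$ otherwise. Call a codeword *exposed* once it has been visible at some query. Let $W$ be the sum of $m_u$ over all exposed codewords in all blocks.

*Upper bound.* The answer to a query depends only on the counts of the codewords visible there. So, given the history, the unexposed counts are still independent Poisson variables. By (5) and (4), each query adds to $W$ a conditionally Poisson variable with mean at most
$$\frac{8r\kappa}\omega=\frac{32\delta}{\omega SN}\le\frac{\delta}{4K}.$$
There are at most $2KM$ queries. Averaging over both the codebooks and the internal randomness,
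$$\mathbb Ee^W\le e^{(e-1)M\delta/2}\le e^{M\delta}.\tag{13}$$

*Lower bound.* Fix typical codebooks on which the design succeeds. The outputs $X^1,\dots,X^M$ are independent with law $p_{\mathsf{out}}$. Let $\psi_l(x)$ count the blocks in which $x$ falls in a set $A_u$ that none of $X^1,\dots,X^{l-1}$ has hit.

On $A_u$ we have $w_u>1/4\ge\omega$, so hitting $A_u$ exposes $u$. Hence $W\ge\sum_l\psi_l(X^l)$. By Lemma 1, whatever the earlier outputs are,
$$\mathbb E_{p_{\mathsf{data}}}\psi_l\ge3.9\delta-4rM\max_ua_u\ge3.9\delta-16\delta/N\ge3\delta .$$
If the KL error is below $\delta$, the Donsker–Varadhan inequality gives
$$\log\mathbb E_{p_{\mathsf{out}}}e^{\psi_l}\ge\mathbb E_{p_{\mathsf{data}}}\psi_l-\mathsf{KL}(p_{\mathsf{data}}\,\|\,p_{\mathsf{out}})\ge2\delta .$$
If instead $\delta\le1/8$ and the total variation error is below $\delta$, then $r=1$ and $\psi_l\in\{0,1\}$. The same bound follows from Jensen's inequality.

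Conditioning successively, we obtain $\mathbb E[e^W\mid\text{codebooks}]\ge e^{2M\delta}$. By (13) and Markov's inequality, such codebooks have probability at most $e^{-M\delta}\le\exp(-2^{N/4})$. ∎

### A.5 Proof of Theorem 2

Use the target of Theorem 1(b), so that $r=S=1$. Here $\mathbb E_0$ refers to uniform signs on the block and $+1$ elsewhere. At a query $(t,y)$, replace $\ell_u(\theta)$ by $\ell_u=\mathbb E_0[\ell_u(X)\mid Y(t)=y]$, and define the denoiser as before.

We still have $\mathbb E_z\ell_u=1$, so (8) implies (5). Lemmas 1 and 4 therefore hold with the same proofs.

Let $g_u=\mathbb E_{P_u}[\phi(X)\mid Y(t)=y]-\mathbb E_0[\phi(X)\mid Y(t)=y]$, a vector that depends on $u$ only through $z$. Relations (9)–(11) hold for vectors. Combining them with (8) gives
$$\mathbb E\big[f\,\|\bar g-\widehat g\|^2\big]\lesssim\kappa\omega\,\mathbb E_z\big[\ell_u\|g_u\|^2\big].$$
Now draw $z$ uniformly and then draw $X$ from the corresponding $P_u$, so that $X\sim P_0$. Under this joint law,
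$$\mathbb E_0\mathbb E_z\big[\ell_u\|g_u\|^2\big]=\mathbb E\big\|\mathbb E[\phi(X)\mid Y(t),z]-\mathbb E[\phi(X)\mid Y(t)]\big\|^2\le\mathsf{mmse}(t),$$
where $\mathsf{mmse}(t)=\mathbb E_0\|\phi(X)-\mathbb E_0[\phi(X)\mid Y(t)]\|^2$.

The identity $\frac{\mathrm d}{\mathrm dt}I(X;Y(t))=\frac12\mathsf{mmse}(t)$ of Guo et al. (2005) gives $\int_0^\infty\mathsf{mmse}(t)\,\mathrm dt\le2n\log2$. Hence $\mathbb E\,\varepsilon_{\mathsf{pred}}\lesssim\kappa\omega n\lesssim c_1\varepsilon$. For small $c_1$, Markov's inequality gives $\varepsilon_{\mathsf{pred}}\le\varepsilon$ with probability at least $3/4$. A union bound with Lemmas 1 and 4 completes the proof. ∎

## B Proof of auxiliary lemmas

### B.1 Proof of Lemma 5

By data processing and the chain rule, the KL error is at most
$$\varepsilon_{\mathsf{pred}}+\sum_{k,i}I(Y'_i;Y'_{<i}\mid Y)\le\varepsilon_{\mathsf{pred}}+\sum_{k,i}I(Y'_i;Y'_{-i}\mid Y).$$
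Since $Y_i$ is obtained from $Y'_i$ by independent noise, $\sum_iI(Y'_i;Y'_{-i}\mid Y)=J'_k-J_k$. This proves the first claim.

For the second, let $R(t)=I(X;Y(t))-\sum_iI(X_i;Y_i(t)\mid Y_{-i}(t))$. Then $R(0)=0$ and $R(1)=\mathsf{DTC}(X)$. The chain rule gives
$$\begin{aligned}I(X_i;Y'_i\mid Y'_{-i})&=I(X_i;Y_i\mid Y'_{-i})+I(X_i;Y'_i\mid Y,Y'_{-i}),\\ I(X_i;Y_i\mid Y_{-i})&=I(X_i;Y_i\mid Y'_{-i})+I(Y_i;Y'_{-i}\mid Y_{-i}).\end{aligned}$$
Therefore
$$R(t_{k+1})-R(t_k)=J_k+I(X;Y'\mid Y)-\sum_iI(X_i;Y'_i\mid Y,Y'_{-i}).$$
Given $(X_i,Y_i)$, the variable $Y'_i$ is independent of all other positions. Hence
$$I(X;Y'\mid Y)=\sum_iI(X_i,Y'_{>i};Y'_i\mid Y,Y'_{<i})\ge\sum_iI(X_i;Y'_i\mid Y,Y'_{-i}).$$
So $J_k\le R(t_{k+1})-R(t_k)$, and summing over $k$ finishes the proof. ∎

### B.2 Proof of Lemma 6

**Step 1: Fisher information of one token.** Draw one token uniformly from $\mathbb X$, and let $\pi_t\in\mathbb R^q_{\ge0}$ be $q$ times its posterior at time $t$. Then $\pi_t$ is a martingale whose entries sum to $q$. Under a prior $\nu$, the noisy token has density $\nu\cdot\pi_t$ relative to its law under the uniform prior. Define
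$$\Phi_t(b)=\mathbb E\big[(b\cdot\pi_t)\log(b\cdot\pi_t)\big],\qquad\mathcal H_t(b)=\nabla^2\Phi_t(b)=\mathbb E\,\frac{\pi_t\pi_t^\top}{b\cdot\pi_t}.$$

For $v\in\mathbb R^q$, the function $\varphi_b(\pi)=(v\cdot\pi)^2/(b\cdot\pi)$ has second derivative in direction $e$ equal to
$$\frac{2\,\big(b\cdot[(v\cdot e)\pi-(v\cdot\pi)e]\big)^2}{(b\cdot\pi)^3}.\tag{14}$$
In particular it is convex. For $b\in[\xi,2]^q$, the matrix $\mathcal H_t(b)$ is therefore nondecreasing in $t$ in the positive semidefinite order. It is also continuous in $t$ and at most $(q/\xi)\mathrm{Id}$.

**Step 2: The clock.** Let $\mathcal N=\{\xi,2\xi,4\xi,\dots,2\}^q$. The function
$$t\mapsto\sum_{b\in\mathcal N}\log\det\big(\mathcal H_t(b)+\xi\,\mathrm{Id}\big)$$
is continuous and nondecreasing, with total increase $O_q(\log^{q+1}(1/\xi))$. Choose a grid on which each increment is at most $\log(1+\gamma/16)$. Every refinement has the same property.

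Consider a step from $t$ to $t'$ and a point $b\in\mathcal N$. The eigenvalues of $\mathcal H_{t'}(b)+\xi\mathrm{Id}$ relative to $\mathcal H_t(b)+\xi\mathrm{Id}$ are at least one, and their product is at most $1+\gamma/16$. Thus
$$\mathcal H_{t'}(b)-\mathcal H_t(b)\preceq\tfrac\gamma{16}\big(\mathcal H_t(b)+\xi\,\mathrm{Id}\big).$$

**Step 3: Extension to all priors.** Any $b\in[\xi,2]^q$ is a convex combination $\sum_l\alpha_lb_l$ of points $b_l\in\mathcal N$ with $b_l/2\le b\le2b_l$ coordinatewise. By (14) and Jensen's inequality, $8\sum_l\alpha_l\varphi_{b_l}-\varphi_b$ is convex. Its mean along the martingale $\pi_t$ is therefore nondecreasing. Since $\mathcal H_t(b_l)\preceq2\mathcal H_t(b)$,
$$\mathcal H_{t'}(b)-\mathcal H_t(b)\preceq8\sum_l\alpha_l\big(\mathcal H_{t'}(b_l)-\mathcal H_t(b_l)\big)\preceq\gamma\big(\mathcal H_t(b)+\xi\,\mathrm{Id}\big).$$
Hence the function
$$\nu\mapsto\Phi_{t'}(\nu+\xi\mathbf 1)-(1+\gamma)\Phi_t(\nu+\xi\mathbf 1)-\xi\|\nu\|^2/2$$
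is concave on the probability simplex. It differs from $\Phi_{t'}(\nu)-(1+\gamma)\Phi_t(\nu)$ by $O_q(\sqrt\xi)$ uniformly, because $x\log x$ is $\frac12$-Hölder on bounded intervals.

**Step 4: Putting everything together.** Let $\nu$ and $\nu'$ be the posteriors of $X_i$ under $p_{\mathsf{data}}$, given $Y_{-i}$ and given $Y'_{-i}$ respectively. Then $\mathbb E[\nu'\mid Y_{-i}]=\nu$, and
$$I(Y_i;Y'_{-i}\mid Y_{-i})=\mathbb E[\Phi_t(\nu')-\Phi_t(\nu)],\qquad I(Y'_i;Y'_{-i}\mid Y_{-i})=\mathbb E[\Phi_{t'}(\nu')-\Phi_{t'}(\nu)].$$
Apply Jensen's inequality to the concave function of Step 3. It shows that the second quantity is at most $1+\gamma$ times the first, plus $O_q(\sqrt\xi)$. Summing over $i$ proves the lemma. ∎
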